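# Polylogarithmic Expected Number of Interior-Point Iterations for Cauchy Linear Programs with $m\le n/\mathrm{polylog}\,n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Todd's random linear program $\min\{e^Tx: Ax=Ae,\ x\ge0\}$, where the $m\times n$ matrix $A$ has independent, identically distributed entries. For Cauchy entries and $m\le n/\ln^{120}n$, we prove that a primal-dual path-following algorithm finds an exact optimal solution in a polylogarithmic number of iterations. For every $m<n$ and every symmetric stable law, we prove that the Mizuno–Todd–Ye predictor-corrector algorithm needs $O(\sqrt{n\ln n})$ iterations. Both bounds hold in expectation and with high probability. The earlier bound for the Cauchy model was $O(n^{1.5})$.

*Mathematics subject classification:* 90C05, 90C51, 68Q25.

*Key words:* Linear programming, Interior-point algorithms, Average-case analysis, Cauchy distribution, Stable distributions.

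## 1. Introduction

The interior-point algorithms that followed Karmarkar's [5] solve a linear program with $n$ variables and input length $L$ in $O(\sqrt nL)$ iterations. Lee and Sidford [7] replaced $\sqrt n$ by $\sqrt m$ times logarithmic factors, where $m$ is the rank of the constraint matrix. Observed iteration counts grow far more slowly than either bound. Mizuno, Todd and Ye [10] offered an explanation, based on a nonrigorous assumption about the randomness of each step.

Rigorous probabilistic analyses have mainly removed the factor $L$. Ye [16] obtained $O(\sqrt n\ln n)$ iterations with high probability for Gaussian models of Todd [14]. Anstreicher, Ji, Potra and Ye [2] obtained $O(n\ln n)$ expected iterations for an infeasible algorithm on a degenerate model. The smoothed analysis of Spielman and Teng [13] gives a square root times a logarithm under Gaussian perturbations. Huang proved the expected bound $O(n^{1.5})$ for Todd's nondegenerate model with Gaussian entries [3] and with Cauchy entries [4]. We know of no better published bound for the Cauchy model. Two questions are left open in [4]: whether the result extends to all symmetric stable laws, and whether the factor $\sqrt n$ can be reduced by analyzing the progress of each iteration.

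We prove two bounds, each in expectation and with high probability.

* For Cauchy entries and $m\le n/\ln^{120}n$, path following in an $\ell_\infty$ neighborhood of width $\ln^{-80}n$ takes $O(\ln^{159}n)$ iterations. This answers the second question in that range, which includes $m\le n^{1-\delta}$ for any fixed $\delta>0$ and large $n$.
* For every symmetric stable law and every $m<n$, the predictor-corrector algorithm of [10] takes $O(\sqrt{n\ln n})$ iterations. This answers the first question, with a bound below that of [16] even for Gaussian entries.

The first bound is the main result. Its proof adapts two ideas from the theory of random Schrödinger operators: expansion of an inverse matrix over self-avoiding paths (see [1]), and averaging of its principal minors in the manner of Wegner [15] and Minami [9].

Section 2 describes the model and its optimal solution. Section 3 gives the algorithms and the stopping criterion. Section 4 bounds the Newton direction in the Cauchy model. Sections 5 and 6 contain the expected and high probability bounds, and Section 7 discusses their limits.

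## 2. The Probabilistic Model

Let $1\le m<n$, and let $e$ be a vector of ones. The problems are

$$\text{(LP)}\quad \min\ e^Tx,\quad Ax=Ae,\ x\ge0;\qquad\quad \text{(LD)}\quad \min\ e^Ts,\quad s=e-A^Ty\ge0 .$$

The entries $a_{kj}$ are independent with characteristic function $\exp(-c|t|^\alpha)$, where $c>0$ and $0<\alpha\le2$. The Cauchy case is $\alpha=1$. Scaling $A$ does not affect $x$ or $s$, so we may choose $c$ freely. Each of these laws is a mixture of centered normal laws, has a bounded density, and has finite moments of all orders in $(0,\alpha)$ [11].

We write $\lambda=\ln n$ and assume that $n$ is large. Constants may depend on $\alpha$ only. The columns of $A$ are $a_j$. Products and quotients of vectors are componentwise, and $\|\cdot\|$ is the $\ell_\infty$ norm or the matrix norm it induces.

For a basis $B$ with complement $N$, define $z^B\in R^n$ by

$$z^B_B=e+A_B^{-1}A_Ne,\qquad z^B_N=e-A_N^TA_B^{-T}e .$$

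These are the basic primal variables and the nonbasic dual slacks, and $e^Tz^B=n$. Call $B$ optimal if $z^B\ge0$. Since $(e,e)$ is feasible, an optimal basis exists almost surely. If $z^B>0$, then the optimal basis and the optimal solutions are unique. In that case put

$$\xi=\min_jz^B_j,\qquad \Xi=\sum_j\ln(1/z_j^B).$$

**Lemma 2.1.** *Almost surely some basis has $z^B>0$. For $0<t<1$,*
$$P(\xi\ge t)\ge(1-t)^{n-1}.$$
*In particular, $P(\ln(1/\xi)>\lambda+u)\le e^{-u}$ for $u\ge0$.*

*Proof.* Fix $B$, and condition on $A_B$ and on the variances in the normal mixtures. Then $Z=z^B-e$ is a centered Gaussian vector supported on a subspace of dimension at most $n-1$. Its density there decreases along rays from the origin. Scaling by $1-t$ therefore gives
$$P(Z\ge-(1-t)e)\ge(1-t)^{n-1}P(Z\ge-e).$$
Remove the conditioning and sum over $B$. The events $\{z^B\ge te\}$ are disjoint, while the events $\{z^B\ge0\}$ cover almost every outcome. This proves the inequality, and $t\to0$ gives the first assertion. ∎

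**Lemma 2.2.** *For some constant $C$, $P(\Xi>Cn)\le e^{-n}$. Moreover $E\,\Xi=O(n)$.*

*Proof.* Take $c=1$ and fix $B$. A symmetric unimodal density is at most $1/(2|u|)$ at $u$. Any variable $Y$ with such a density therefore satisfies
$$E|1+Y|^{-1/2}\le5. \tag{1}$$
Given $A_B$, the variables $z_j^B-1$, $j\in N$, are independent and symmetric stable. Hence $E\prod_{j\in N}|z^B_j|^{-1/2}\le5^n$.

By Khintchine's inequality and stability, each row $r$ of $A_B$ has $E\|r\|_2^{\alpha/2}=O(\sqrt m)$. Hadamard's and Markov's inequalities give a constant $C_1$ such that
$$\mathcal H=\{|\det A_B|\le C_1^nn^{m/\alpha}\}$$
fails with probability at most $8^{-n}$.

For fixed $p$, the coordinates of $A_Ne-A_Bp$ are independent and stable with scale $\sigma(p)=(n-m+\sum_i|p_i|^\alpha)^{1/\alpha}$. The law of $A_B^{-1}A_Ne$, restricted to $\mathcal H$, thus has density at most $C_2^n(n^{1/\alpha}/\sigma(p))^m$ at $p$. If $B$ is optimal, this vector satisfies $1\le\sigma^\alpha\le2n^3$. Cover that range by $O(\lambda)$ shells $nt^\alpha/2\le\sigma^\alpha\le nt^\alpha$. On each shell the density is at most
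$$C_3^n\prod_it^{-1}\exp(-|p_i/t|^\alpha).$$
By (1), the expectation of $\prod_{j\in B}|z_j^B|^{-1/2}$ over $\mathcal H\cap\{B\text{ optimal}\}$ is at most $C_4^n$.

Markov's inequality and a sum over bases now give
$$P(\Xi>Cn)\le2^n\big(8^{-n}+(5^n+C_4^n)e^{-Cn/4}\big)\le e^{-n}$$
for large $C$. The bound on $E\,\Xi$ follows from $\Xi\le n\ln(1/\xi)$, Lemma 2.1 and the Cauchy–Schwarz inequality. ∎

## 3. The Algorithms and a Stopping Criterion

At a strictly feasible pair let $\mu=x^Ts/n$. For $h\in R^n$ the Newton system is
$$A\Delta x=0,\qquad\Delta s=-A^T\Delta y,\qquad\Delta x/x+\Delta s/s=h. \tag{2}$$
Its solution has $\Delta x/x=\Pi h$, where $\Pi$ is the projection onto $\mathrm{diag}(x)^{-1}\ker A$ along $\mathrm{diag}(s)^{-1}\mathrm{im}\,A^T$. Let $\bar\Pi$ be the complementary projection and put $\Lambda=1+\|\Pi\|$. Conjugation by $\mathrm{diag}(\sqrt{xs})$ turns $\Pi$ into an orthogonal projection.

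Both algorithms start at $(e,e)$.

**Algorithm I** (of the type studied in [6, 10]). Let $\theta=\lambda^{-80}$, and let $\mathcal N$ be the set of strictly feasible pairs with $\|xs-\mu e\|\le\theta\mu$. Solve (2) with $h=\mu e/(2xs)-e$. Take the largest step $\tau\le1$ for which the whole segment stays in $\mathcal N$.

**Algorithm II** (the predictor-corrector algorithm of [10]). We use the following facts proved there. Every iterate satisfies $\|xs-\mu e\|_2\le\mu/4$. One iteration multiplies $\mu$ by $1-\tau$, where
$$\tau\ge\min\Big\{\tfrac12,\ \big(\mu/(8\|\Delta x\Delta s\|_2)\big)^{1/2}\Big\} \tag{3}$$
and $(\Delta x,\Delta s)$ solves (2) with $h=-e$.

After each iteration we test whether $\{j:x_j\ge s_j\}$ is an optimal basis. If it is, we stop with the exact solution. This is the criterion of Mehrotra and Ye [8], also used in [4]. Put
$$\mu_*=\xi^2/(2n^2),\qquad\ell=\ln(1/\mu_*).$$

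**Lemma 3.1 [8].** *The test succeeds at every feasible pair with $xs\ge\mu e/2$ and $\mu<\mu_*$.*

*Proof.* We may assume $\mu>0$. Let $(x^*,s^*)$ be optimal. Orthogonality gives $x^Ts^*+s^Tx^*=n\mu$. For $j\in N$ it follows that $x_j\le n\mu/\xi<\xi/(2n)$ and $s_j\ge\mu/(2x_j)\ge\xi/(2n)$. The case $j\in B$ is symmetric. ∎

For each $w>0$ there is a unique strictly feasible pair with $xs=w$, and it depends smoothly on $w$. If $\ln w$ moves with velocity $h$, then $\ln x$ and $\ln s$ move with velocities $\Pi h$ and $\bar\Pi h$. Differentiating $\Pi v=v$ on the range of $\Pi$ and $\Pi v=0$ on its kernel gives
$$\dot\Pi=-\bar\Pi\,\mathrm{diag}(\Pi h)\,\Pi+\Pi\,\mathrm{diag}(\bar\Pi h)\,\bar\Pi. \tag{4}$$

The next lemma is a deterministic curvature-integral estimate in the spirit of Sonnevend, Stoer and Zhao [12]. We claim no novelty for it.

**Lemma 3.2.** *Algorithm II stops after $O(\ell+\sqrt{\ell\,\Xi})$ iterations.*

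*Proof.* Let $B$ be the optimal basis. Put $u=\Pi e$, $v=e-u$, $\zeta=(u_B,v_N)$ and $M=1+\|\zeta\|_2$. Then $\|u\|,\|v\|\le M$ and $\|uv\|_2\le M^2$.

When the components of $w$ are within a factor 2 of each other, (4) gives $|\dot M|\le4M\|h\|_2$. So $M$ at an iterate is within a constant factor of its value $M(\mu)$ at the central point $w=\mu e$. By (3), the iteration reduces $\ln\mu$ by $\Omega(1/M(\mu))$.

On the central path, (4) with $h=e$ gives $\dot u=(\bar\Pi-\Pi)(uv)$. Thus $1/M(\mu)$ is 1-Lipschitz in $\ln\mu$. By Lemma 3.1, the number of iterations is at most $1+O(\int_{\mu_*}^1M(\mu)\,d\ln\mu)$.

On the path we also have $u^Tv=0$, and hence
$$\|\zeta\|_2^2=e^T\zeta=\frac{d}{d\ln\mu}\Big(\sum_{j\in B}\ln x_j+\sum_{j\in N}\ln s_j\Big).$$
Therefore $\int_0^1\|\zeta\|_2^2\,d\ln\mu=\Xi$, and the Cauchy–Schwarz inequality finishes the proof. ∎

## 4. The Newton Direction in the Cauchy Model

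Throughout this section $\alpha=1$ and $m\le n\lambda^{-120}$. We show that $\Lambda$ is polylogarithmic on the part of $\mathcal N$ that matters. The solution of (2) will be expanded over paths that alternate between rows and columns of $A$. On average, each row on a path costs a factor $m/n$, up to logarithms.

Take $c=1/n$. An entry $a$ has density $f(t)=n/(\pi(1+n^2t^2))$, and
$$P(|a|\ge t)\le\frac1{nt},\qquad E\min(|a|,1)\le\frac{2\lambda}n,\qquad E\big[|a|\,1_{|a|\le n^4}\big]\le\frac{4\lambda}n. \tag{5}$$
Let $\epsilon=\lambda^{-85}$, let $R=\{j\le n/2:\|a_j\|\le\epsilon\}$, and let $Q$ be the set of remaining columns. Call column $j$ *heavy* if $\|a_j\|\ge\lambda^{-5}$.

**Lemma 4.1.** *The event $\mathcal G$ that all of the following hold has probability at least $1-2n^{-3}$.*

*(a) All $|a_{kj}|\le n^4$, all square submatrices of $A$ are nonsingular, and $|R|\ge n/4$.*

*(b) $\sum_k\min(|a_{kj}|,t)\le2\lambda^2t$ for every $j$ and every $t\ge\epsilon$.*

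*(c) For every $k$, $\sum_j\min(|a_{kj}|,1)\le2\lambda^2$. The sum of $|a_{kj}|$ over heavy $j$ with $|a_{kj}|<\lambda^{-13}$ is at most $2\lambda^{-11}$.*

*(d) If $a_j^Ty\le1$ for all but at most one $j>n/2$, then $\|y\|\le\lambda^2$.*

*(e) Join row $k$ to column $j$ when $|a_{kj}|\ge\lambda^{-13}$. Every component of this graph has at most $\lambda$ rows.*

*Proof.* Some entry exceeds $n^4$ in modulus with probability at most $n^{-3}$. Every other failure probability below is smaller than any power of $1/n$. The bound on $|R|$ follows from (5) and Chernoff's inequality.

Independent variables $X_i\in[0,t]$ satisfy
$$P\Big(\sum X_i\ge2\sum EX_i+\lambda^2t\Big)\le e^{-\lambda^2}.$$
With (5), this gives (b) for $t=\epsilon$, which implies (b) for larger $t$. It also gives the first part of (c). For the second part, apply it to $\min(|a_{kj}|,\lambda^{-13})$ times the indicator of $\max_{l\ne k}|a_{lj}|\ge\lambda^{-5}$. The means of these variables sum to at most $2\lambda^{-114}$.

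For a fixed row $k$ and a fixed sign, a column satisfies
$$\pm a_{kj}\ge2\lambda^{-2},\qquad\sum_{l\ne k}|a_{lj}|\le\lambda^{-2}$$
with probability at least $\lambda^2/(8n)$. Except with probability $2m\,e^{-\Omega(\lambda^2)}$, each row and sign has two such columns $j>n/2$. Choosing the row and sign of a largest coordinate of $y$ proves (d).

If (e) fails, the graph contains a tree with $t=\lceil\lambda\rceil$ rows and $t'<t$ columns. There are at most $4^{t+t'}m^tn^{t'}$ such trees, each present with probability at most $(\lambda^{13}/n)^{t+t'-1}$. The total is at most $tn(16\lambda^{-94})^t$. ∎

For $0<\mu\le1$ we define a *reference point* on $\mathcal G$. Let $y$ maximize
$$(Ae-\mu A_Re)^Ty+\mu\sum_{j\in Q}\ln(1-a_j^Ty).$$
The maximizer exists and is unique by (d). Put $s=e-A^Ty$, $x_j=\mu/s_j$ for $j\in Q$, and $x_j=\mu$ for $j\in R$. Then $(y,x_Q)$ is the unique solution with $x_Q>0$ of
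$$A_Q(x_Q-e)=\omega,\qquad a_j^Ty+\mu/x_j=1\quad(j\in Q), \tag{6}$$
where $\omega=(1-\mu)A_Re$. The columns in $R$ enter (6) only through $\omega$. The reference point is used only in the analysis.

**Lemma 4.2.** *On $\mathcal G$ the reference point is strictly feasible, and*
$$\|xs-\mu e\|\le\theta\mu,\qquad\|y\|\le\lambda^2,\qquad\|\omega\|\le2\lambda^2,\qquad\|x\|\le\lambda^9.$$
*If $s_j<1/2$, then $|a_{kj}y_k|\ge\lambda^{-3}$ for some $k$.*

*Proof.* Equation (6) gives $Ax=Ae$. The bounds on $y$ and $\omega$ follow from (d) and (c). For $j\in R$, (b) gives $|s_j-1|\le2\lambda^4\epsilon\le\theta$. This proves strict feasibility and the first inequality.

If $|a_{kj}y_k|<\lambda^{-3}$ for all $k$, then
$$|a_j^Ty|\le\lambda^2\sum_k\min(|a_{kj}|,\lambda^{-5})\le2/\lambda.$$
This proves the last assertion. It also shows that $|x_j-1|\le1$ when $j$ is not heavy.

Suppose $X=\|x\|>2$. Then $X$ is attained at a heavy column. Let $I$ and $J$ be the rows and the heavy columns of its component in (e). Then $|I|\le\lambda$, and $|J|\le2\lambda^8$ by (c). With $p=x-e$ we have $Ap=0$, so
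$$\sum_{j\in J}p_ja_j^Ty=\sum_{j\in J,\,k\notin I}p_ja_{kj}y_k-\sum_{j\notin J,\,k\in I}p_ja_{kj}y_k .$$
The left side equals $\sum_{j\in J}(x_j+s_j-1-\mu)$. Bounding the right side by (b) and (c) gives
$$X-2|J|\le\lambda^2\big(2\lambda^{-11}X(|J|+|I|)+2\lambda^2|I|\big).$$
Hence $X\le\lambda^9$. ∎

Fix $\mu\in[n^{-10},1]$. Let $V$ be the disjoint union of the rows and $Q$. Put $\nu_k=1$ for a row and $\nu_j=x_j$ for a column. With $D=\mathrm{diag}(x_j^2/\mu)_{j\in Q}$ and $H=A_QDA_Q^T$, the Jacobian of (6) and its inverse are
$$K=\begin{pmatrix}0&A_Q\\-A_Q^T&D^{-1}\end{pmatrix},\qquad G=\begin{pmatrix}H^{-1}&-H^{-1}A_QD\\DA_Q^TH^{-1}&D-DA_Q^TH^{-1}A_QD\end{pmatrix},$$
where the column equations have been multiplied by $-1$. For $S\subset V$ with $|S|\le n/4$, let $K_{S^c}$ be the principal submatrix outside $S$. By Jacobi's identity and (a),
$$\Gamma(S):=\det G_{SS}=\det K_{S^c}/\det K>0 .$$

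On $\mathcal G$ we have the following estimates, where $j\in Q\setminus S$ and $u,v\in V$:
$$\Gamma(S\cup\{j\})\le D_{jj}\Gamma(S),\qquad|G_{uv}|\le\lambda^4\nu_u\nu_v/\mu,\qquad G_{vv}\ge n^{-21}. \tag{7}$$
The first holds because the ratio of the two minors is $(K_{S^c}^{-1})_{jj}$, and $K_{S^c}^{-1}$ has the same block form as $G$.

For the second, $h^THh\le\mu$ implies $|a_j^Th|\le s_j$ for $j\in Q$. Applying (d) to $y\pm h$ gives $\|h\|\le\lambda^2$. Thus $g^TH^{-1}g\le\lambda^4\|g\|_1^2/\mu$ for all $g$. Now use the Cauchy–Schwarz inequality and the fact that $D^{1/2}A_Q^TH^{-1}A_QD^{1/2}$ is an orthogonal projection.

For the third, the same bound on the inverse holds for the matrix $H_j$ obtained by omitting column $j$ from $H$. By (a) and Lemma 4.2, both $1/G_{jj}=s_j^2/\mu+a_j^TH_j^{-1}a_j$ and $1/G_{kk}\le H_{kk}$ are at most $n^{11}/\mu$.

Let $\mathcal T$ be a tree with at most $n/4$ vertices whose edges join rows to columns. Let $I$ and $J_0$ be its sets of rows and columns. On $\mathcal G\cap\{J_0\subset Q\}$ define
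$$W(\mathcal T)=\Gamma(I\cup J_0)\prod_{(k,j)\in\mathcal T}|a_{kj}|\prod_{j\in J_0}\max(1,1/x_j),$$
and put $W(\mathcal T)=0$ elsewhere. The key point is that its mean has a bound independent of $\mu$.

**Lemma 4.3.** *For every such fixed tree,*
$$E\,W(\mathcal T)\le n\,(\lambda^{89}/n)^{|I|}(\lambda^{20}/n)^{|J_0|}.$$

*Proof.* The tree has $d=|I|+|J_0|-1$ edges. If $\mu\ge1/2$, then (7) and Hadamard's inequality for $H^{-1}$ give
$$W(\mathcal T)\le(2\lambda^4)^{|I|}(2\lambda^{18})^{|J_0|}\prod_{(k,j)\in\mathcal T}|a_{kj}|,$$
and (5) proves the claim. Assume from now on that $\mu<1/2$.

*Step 1: the law of $\omega$.* Condition on $R\setminus J_0$. This set depends only on columns outside $J_0$. When $W\ne0$ it equals $R$ and has at least $n/4$ elements, so we assume this size and call the set $R$. The columns in $J_0$ keep their original law. The entries of $A_R$ are independent, with density $f$ conditioned on $[-\epsilon,\epsilon]$.

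This conditioned density is at most $n$. It is a mixture in which the uniform law on $[-\epsilon,\epsilon]$ has weight at least $1/(2n\epsilon)$. In a row sum of $A_R$, set one term aside and distinguish whether any other term is uniform. The density of the sum is then seen to be at most $1/(2\epsilon)+ne^{-1/(9\epsilon)}\le1/\epsilon$. So the $\omega_k$ are independent of each other and of $A_Q$, with densities at most $\rho=2\lambda^{85}$.

We enlarge $\mathcal G$ to an event depending only on $(A_Q,\omega)$. We retain (d), the conditions in (a) on entries and submatrices of $A_Q$, and the conclusions of Lemma 4.2 on $y,\omega,x_Q,s_Q$. The estimates (7) remain valid.

*Step 2: choice of integration variables.* Let $J=\{j\in J_0:s_j<1/2\}$. For $j\in J_0\setminus J$ we have $D_{jj}\max(1,1/x_j)\le4$. By (7), we may remove these columns from $\Gamma$ and from the last product in $W$ at a cost of 4 each.

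Each $j\in J$ has a row $k(j)$ such that $t_j=a_{k(j)j}$ satisfies
$$|t_jy_{k(j)}|\ge\lambda^{-3},\qquad\text{and hence}\quad|t_j|\ge\lambda^{-5}. \tag{8}$$
Fix $J$ and the map $k(\cdot)$, and restrict to the corresponding event. We sum over these choices in Step 4. Put $I'=k(J)\setminus I$ and
$$\tilde\omega_k=\omega_k-\sum_{j:\,k(j)=k}t_j(x_j-1),\qquad k\in I'.$$
Holding all other data fixed, consider the map
$$\Psi:(\omega_{I\cup I'},t_J)\longmapsto(y_I,x_J,\tilde\omega_{I'}).$$
It is smooth near each point of our event, because $K$ is nonsingular.

*Step 3: change of variables.* The map $\Psi$ is injective on our event. Indeed, given its value, substitute $x_j=\mu/(1-a_j^Ty)$ for $j\in Q\setminus J$ in the row equations of (6) outside $I$. These equations no longer contain the integration variables. They are the stationarity conditions of a strictly concave function of the remaining coordinates of $y$, since $|Q\setminus J|\ge m$ and (a) holds. So $y$ and $x_Q$ are determined. The column equations for $J$ then determine $t_J$, by (8), and the row equations determine $\omega$.

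Differentiating (6) gives $K(dy,dx_Q)=\phi$, where
$$\phi_k=d\omega_k-\sum_{j:\,k(j)=k}(x_j-1)\,dt_j\quad(k\in I\cup I'),\qquad\phi_j=y_{k(j)}dt_j\quad(j\in J),$$
and the other components vanish. The map from $(d\omega,dt)$ to these components is triangular, with determinant $\prod_jy_{k(j)}$. Also $d\tilde\omega_k=\phi_k-\sum_{j:k(j)=k}t_j\,dx_j$, so row operations replace $d\tilde\omega_k$ by $\phi_k$. Finally, the map $\phi\mapsto((G\phi)_{I\cup J},\phi_{I'})$ has determinant $\Gamma(I\cup J)$. Hence
$$|\det\Psi'|=\Gamma(I\cup J)\prod_{j\in J}|y_{k(j)}|. \tag{9}$$
The change of variables therefore cancels the minor in $W$.

*Step 4: integration.* By (8), each $j\in J$ leaves a factor
$$f(t_j)/|y_{k(j)}|\le\lambda^3/(n|t_j|).$$
If $(k(j),j)$ is an edge of $\mathcal T$, its weight $|t_j|$ turns this into at most $\lambda^3/n$. Otherwise the factor is at most $2\lambda^8/(n(1+|t_j|))$. The second case always applies when $k(j)\in I'$. For $k\in I'$ we have $|\tilde\omega_k|\le n^6$ and
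$$\prod_{j:\,k(j)=k}(1+|t_j|)^{-1}\le\frac{\lambda^9}{1+|\tilde\omega_k|}.$$
So integration over $\tilde\omega_k$ contributes at most $13\lambda^{10}$. Each $y_k$, $k\in I$, ranges over an interval of length $2\lambda^2$. Each $x_j$, $j\in J$, contributes at most $\int_\mu^{\lambda^9}\max(1,1/x)\,dx\le2\lambda^9$. The integral is thus at most
$$4^{|J_0\setminus J|}(2\lambda^2\rho)^{|I|}(13\lambda^{10}\rho)^{|I'|}(4\lambda^{17}/n)^{|J|}$$
times the product of $|a_{kj}|1_{|a_{kj}|\le n^4}$ over the remaining edges of $\mathcal T$. These factors are independent, and each has mean at most $4\lambda/n$.

Extract the common factor $(4\lambda/n)^d(2\lambda^2\rho)^{|I|}$ and sum over $J$ and $k(\cdot)$. A column $j\in J_0$ either lies outside $J$, chooses one of its $\deg j$ tree edges, or chooses another row. Since $|I'|$ is at most the number of choices of the last kind, the column contributes at most
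$$4+4\lambda^{17}\deg j+52\lambda^{27}\rho\,m/n\le5\lambda^{17}2^{\deg j}.$$
The column degrees sum to $d$. Hence $EW\le(8\lambda/n)^d(4\lambda^{87})^{|I|}(5\lambda^{17})^{|J_0|}$, which implies the claim. ∎

We next show that one large coordinate in a Newton direction forces large trees to carry too much weight.

**Lemma 4.4.** *Let $q=\lfloor\lambda^2\rfloor$. On $\mathcal G$, outside an event of probability at most $n^{23}2^{-q}$, every $\phi$ with $|\phi_v|\le\mu/\nu_v$ for all $v\in V$ satisfies $|(G\phi)_v|\le\lambda^{36}\nu_v$ for all $v\in V$.*

*Proof.* Suppose that the conclusion fails for some $\phi$ at a vertex $r$. Let $\mathcal T$ be any tree whose vertex set $S\subset V$ contains $r$ and has $|S|\le q$. Block elimination gives
$$(G\phi)_S=G_{SS}(\phi_S-F),\qquad F=K_{S,S^c}K_{S^c}^{-1}\phi_{S^c}.$$
By (7) and Lemma 4.2,
$$\lambda^{36}<|(G\phi)_r|/\nu_r\le\lambda^4\big(q+\lambda^9\|F\|_1/\mu\big).$$
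Therefore $\|F\|_1/\mu\ge\kappa:=12\lambda^{22}$.

Cramer's rule and the cycle decomposition of permutations give
$$(K_{S^c}^{-1})_{vv'}=\sum_\gamma\pm\frac{\Gamma(S\cup\gamma)}{\Gamma(S)}\prod_{(k,j)\in\gamma}a_{kj},$$
where $\gamma$ runs over the self-avoiding row-column paths from $v$ to $v'$ in $V\setminus S$. Call a self-avoiding row-column path a *branch* if it has at least one edge, starts in $S$, and has all its other vertices in $V\setminus S$. Adding a branch to $\mathcal T$ gives a tree with at most $q+2m+1\le n/4$ vertices. The expansion and the bound on $\phi$ yield
$$\kappa\,W(\mathcal T)\le\frac{\|F\|_1}\mu W(\mathcal T)\le\sum_{\text{branches }\gamma}W(\mathcal T\cup\gamma).$$

Start with $\mathcal T=\{r\}$ and apply this inequality repeatedly, until every tree has more than $q$ vertices. We obtain
$$n^{-21}\le W(\{r\})\le Z_r:=\sum_{i\ge1}\kappa^{-i}\sum_{\gamma_1,\dots,\gamma_i}W(\{r\}\cup\gamma_1\cup\dots\cup\gamma_i).$$
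The inner sum is over sequences of branches for which the number of vertices first exceeds $q$ at step $i$. Since $W$ vanishes on trees meeting $R$, we may let the branches use all columns. The index set of the sum is then deterministic.

Each sequence adds at least $q$ vertices. We may therefore extract $2^{-q}$ if we charge an extra factor 2 to each new vertex. By Lemma 4.3, summing over its label, a new row then contributes at most $2m\lambda^{89}/n\le2\lambda^{-31}$. A new column contributes at most $2\lambda^{20}$. Rows and columns alternate, so all choices of one branch together contribute at most
$$q\sum_{l\ge1}2\lambda^{20}\,2^{-\lfloor l/2\rfloor}\le6\lambda^{22}=\kappa/2.$$
Thus $EZ_r\le\lambda^{89}2^{-q}\sum_{i\ge1}2^{-i}=\lambda^{89}2^{-q}$. Markov's inequality and a sum over the $m+n$ possible roots complete the proof. ∎

**Lemma 4.5.** *With probability at least $1-3n^{-3}$, we have $\Lambda\le2\lambda^{39}$ at every point of $\mathcal N$ with $n^{-9}\le\mu\le1$.*

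*Proof.* Consider the $O(\lambda^{81})$ values $\mu_i=e^{-i\theta}$ in $[n^{-10},1]$. With the stated probability, $\mathcal G$ occurs and the conclusion of Lemma 4.4 holds for all of them.

Take one of these reference points, and solve (2) there with $\|h\|\le1$. Put $\eta=1+4\lambda^2\epsilon\|\Delta y\|$. For $j\in R$, (b) gives
$$|\Delta x_j|/x_j=|h_j+a_j^T\Delta y/s_j|\le\eta.$$
Moreover $K(\Delta y,\Delta x_Q)=(-A_R\Delta x_R,\ s_Qh_Q)$, and $\|A_R\Delta x_R\|\le2\lambda^2\mu_i\eta$ by (c). Lemma 4.4 shows that $\|\Delta y\|$ and $\|\Delta x/x\|$ are at most $2\lambda^{38}\eta$. Hence $\eta\le1+8\lambda^{-45}\eta$, so $\eta\le2$ and $\Lambda\le\lambda^{39}$ at the reference point.

For any point in the statement, $\ln(xs)$ is within $5\theta$, in the $\ell_\infty$ norm, of its value at one of the reference points. Move $\ln w$ linearly between the two in unit time. By (4), $|\dot\Lambda|\le10\theta\Lambda^3$ almost everywhere. So $\Lambda^{-2}$ changes by at most $20\theta\le\lambda^{-78}/2$, and $\Lambda\le2\lambda^{39}$ at the end. ∎

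## 5. The Expected Number of Iterations

The bound of Lemma 4.5 holds simultaneously at all the points concerned. The dependence of the iterates on $A$ therefore causes no difficulty.

**Lemma 5.1.** *An iteration of Algorithm I multiplies $\mu$ by at most $1-\theta/(8\Lambda^2)$. Everywhere on $\mathcal N$, $\Lambda\le1+\sqrt{3n}$.*

*Proof.* We have $\|h\|\le1$, so $\|\Delta x\Delta s\|\le2\mu\Lambda^2$. After a step of length $\tau$ the gap parameter is $\mu(\tau)=(1-\tau/2)\mu$, and
$$x(\tau)s(\tau)-\mu(\tau)e=(1-\tau)(xs-\mu e)+\tau^2\Delta x\Delta s .$$
For $\tau\le\theta/(4\Lambda^2)$ the right side has norm at most $\theta\mu(\tau)$. The products stay positive, so by continuity the pair stays strictly feasible. The bound on $\Lambda$ holds because $\Pi$ is conjugate to an orthogonal projection by $\mathrm{diag}(\sqrt{xs})$. ∎

**Theorem 5.2.** *Suppose that the entries of $A$ are Cauchy and $m\le n/\ln^{120}n$. Then Algorithm I finds the exact optimal solutions of (LP) and (LD) in $O(\ln^{159}n)$ expected iterations.*

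*Proof.* Let $T$ be the number of iterations. Let $\mathcal E$ be the event that the conclusion of Lemma 4.5 holds and $\xi\ge n^{-3}$. By Lemma 2.1, $P(\mathcal E^c)\le2n^{-2}$.

On $\mathcal E$ we have $\mu_*\ge n^{-9}$. While $\mu\ge n^{-9}$, each iteration multiplies $\mu$ by at most $1-\lambda^{-158}/32$. Lemma 3.1 gives
$$T\le1+288\lambda^{159}\quad\text{on }\mathcal E. \tag{10}$$

In all cases Lemma 5.1 gives $T=O(n\ell/\theta)$. By Lemma 2.1,
$$E[\ell\,1_{\mathcal E^c}]\le9\lambda P(\mathcal E^c)+2E\big(\ln(1/\xi)-3\lambda\big)_+=O(\lambda n^{-2}).$$
Hence $E[T1_{\mathcal E^c}]=O(\lambda^{81}/n)$, which with (10) proves the theorem. ∎

**Theorem 5.3.** *For every fixed $0<\alpha\le2$ and all $1\le m<n$, Algorithm II finds the exact optimal solutions in $O(\sqrt{n\ln n})$ expected iterations.*

*Proof.* Lemmas 2.1 and 2.2 give $E\ell=O(\lambda)$ and $E\,\Xi=O(n)$. Apply Lemma 3.2 and $E\sqrt{\ell\,\Xi}\le\sqrt{E\ell\cdot E\,\Xi}$. ∎

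## 6. High Probability Analysis

The same estimates bound the *anticipated* number of iterations, in the terminology of [4].

**Theorem 6.1.** *Each of the following holds with probability at least $1-2n^{-2}$.*

*(i) For $\alpha=1$ and $m\le n/\ln^{120}n$, Algorithm I stops within $O(\ln^{159}n)$ iterations.*

*(ii) For fixed $0<\alpha\le2$ and any $m<n$, Algorithm II stops within $O(\sqrt{n\ln n})$ iterations.*

*Proof.* Part (i) is (10). For (ii), Lemmas 2.1 and 2.2 give $\ell\le9\lambda$ and $\Xi\le Cn$, except with probability $n^{-2}+e^{-n}$. Apply Lemma 3.2. ∎

## 7. Further Remarks

Lemma 2.1 alone improves the theorem of [4] for the algorithms considered there. Suppose that an algorithm starts at $(e,e)$, keeps $xs\ge\gamma\mu e$ for a fixed $\gamma>0$, and reaches $\mu\le\delta$ in $O(\sqrt n\ln(n/\delta))$ iterations. Lemma 3.1 holds with $\gamma$ in place of $1/2$ and with $\mu_*=\gamma\xi^2/n^2$. Such an algorithm therefore stops in $O(\sqrt n\ln n)$ expected iterations, for every $m$ and every symmetric stable law.

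Theorem 5.2 is purely asymptotic. We have not optimized its exponents, and they are far too large to say anything about problems of practical size. Its proof also uses a neighborhood whose width shrinks polylogarithmically.

The restriction on $m$ is essential to our method, because the sum over branches in Lemma 4.4 is small only when $m/n$ outweighs the logarithmic losses. For $m$ proportional to $n$ we prove only the bound of Theorem 5.3. We do not know whether the Cauchy model admits a polylogarithmic bound in that range.
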